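# Satisficing Behaviour in Games with Random Payoffs

Claude

*Autonomous unpublished manuscript*

Satisficing players are known to be capable of cooperating in the Prisoner's Dilemma. We show that in the model of Sarin and Yi this ability does not survive payoff risk. Payoffs depend on a state of nature with finitely many values. We let the trembling probability vanish first, and then the speed λ at which satisficing levels fall. In any finite game in which every payoff is random, only a strict Nash equilibrium of the worst-case game can last for a time exponential in 1/λ. We then study two classes of n-player games, which include the Prisoner's Dilemma, the Stag Hunt, minimum effort games and public goods games. If the worst-case game belongs to either class, and the players' worst equilibrium payoffs can occur together, the long-run probability of the maximin equilibrium tends to one. Risk as small as a large multiple of λ log(1/λ) suffices. This is sharp up to the logarithm: in some Prisoner's Dilemmas whose payoffs vary by at most λ, the long-run probability of cooperation tends to one.

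**Keywords:** Satisficing, Random Payoffs, Cooperation, Maximin, Equilibrium Selection, Invariant Distribution

**JEL Classification:** C72, C73, D83

## I. Introduction

A satisficer, in the sense of Simon (1956), keeps her action while it seems good enough and searches when it does not. A central finding about such agents is that they can escape inefficient equilibria. Karandikar et al. (1998) show that two satisficers with slowly moving aspirations cooperate most of the time in the Prisoner's Dilemma. Cho and Matsui (2005) obtain cooperation when the gain from defection is modest. Chasparis et al. (2013) obtain efficiency in coordination games with many players. In all these results an action profile determines the payoffs exactly.

Sarin and Yi (2020), henceforth SY, propose a model that can accommodate random payoffs. They distinguish a player's valuation of her current action from her satisficing level, and reach two conclusions. An agent alone with random payoffs ends up at her maximin action. Two agents in a deterministic Prisoner's Dilemma divide their time between mutual defection, which is the maximin profile, and mutual cooperation. Which conclusion prevails when agents face both risk and one another?

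In this paper we show that caution prevails. We keep the behavioural rule of SY and their order of limits. Call a profile durable if its lifetime is exponential in the persistence of satisficing levels. In any finite game in which every payoff is random, a durable profile is a strict Nash equilibrium of the game of worst-case payoffs. For two players whose worst payoffs can occur together, we characterise durability completely. Only the maximin profile can qualify.

Our main result, Proposition 4, determines the long-run distribution in two classes of n-player dilemmas. If the worst equilibrium payoffs can occur together, any fixed amount of risk makes the maximin equilibrium the unique long-run outcome, however large the gains from cooperation. We also find, up to a logarithmic factor, how much risk is needed.

The reason is as follows. After some lucky draws, a player may raise her satisficing level above what cooperation reliably pays. She then defects repeatedly until her level has come back down. Cooperation is restored after each defection, but her partner is disappointed each time, and the partner's level falls too. Repeated episodes wear the partner down until mutual defection satisfies her. At mutual defection the same restlessness is harmless, because a deviation hurts nobody else.

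Payoff noise has been studied for rules designed to filter it out, by synchronised sampling in Marden et al. (2009) and by reinforcement in Chasparis (2025). In our setting the noise determines which outcome is selected.

Section II sets out the model. Section III treats durability in general games, and Section IV treats selection in dilemmas. Section V concludes, and the Appendix contains the proofs.

## II. The Model

There are $n\ge2$ players. Player $i$ has a finite set $A_i$ of at least two actions, and $A=\prod_iA_i$. In each period Nature independently draws a state $\omega$ from a fixed distribution with finite support $\Omega$. Player $i$ receives $\pi_i(a,\omega)\in[0,1]$. The *worst-case game* $u$ and the *risk* $\eta$ are

$$u_i(a)=\min_\omega\pi_i(a,\omega),\qquad \eta=\min_{i,a}\Big(\max_\omega\pi_i(a,\omega)-u_i(a)\Big).$$

Thus $\eta>0$ means that every payoff is random. A profile $a$ has a *common worst state* if $\pi(a,\omega)=u(a)$ for some $\omega$. This holds when payoff shocks are independent across players, and when one shock moves all payoffs in the same direction.

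### 1. Satisficing Behaviour

Player $i$ has an action $a_i$, a valuation $v_i\in[0,1]$ and a satisficing level $s_i\in[0,1]$. Her *shortfall* is $d_i=(s_i-v_i)^+$. In each period her level falls to $s_i-\lambda d_i$. Independently of the others, she switches with probability

$$\sigma(d_i)=\min\{cd_i,\,1-h\}$$

to a uniformly chosen different action. She then receives a payoff $\pi_i$. Her new valuation is $(1-\rho)v_i+\rho\pi_i$ if her action is unchanged, and $\pi_i$ otherwise. The parameters $c>0$, $h\in(0,1)$ and $\rho\in(0,1]$ are fixed, and $\lambda\in(0,1)$ will be small. These rules define the unperturbed process.

### 2. Trembling Behaviour

In each period each player independently trembles with probability $\varepsilon$. A tremble is an action shock, a level shock, or both. These cases have fixed probabilities, and the first two are positive. An action shock draws her action uniformly from $A_i$. A level shock makes her new level $s_i+\beta(v_i-s_i)$, where $\beta$ has a fixed distribution with full support on $[0,1]$.

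### 3. Long-Run Distributions

A *rest state* is a pair $(a,s)$ with $s\le u(a)$. Valuations keep fluctuating at a rest state. Their stationary distribution $\Gamma_a$ is the law of $\sum_{t\ge0}\rho(1-\rho)^t\pi(a,\omega_t)$.

Define a Markov chain $K$ on rest states as follows. Draw the valuations from $\Gamma_a$, let one uniformly chosen player tremble, and run the unperturbed process to its limit.

**Proposition 1** *In the unperturbed process, actions and levels converge almost surely to a rest state. For fixed $\lambda$, let $\mu$ be a weak limit point, as $\varepsilon\to0$, of invariant distributions of the process with trembles. Then the marginal of $\mu$ on actions and levels is invariant for $K$.*

This extends Propositions 1 and 2 of SY to games with random payoffs, except that we do not need uniqueness. The method is that of Karandikar et al. (1998) and Chasparis et al. (2013). We call any invariant distribution $\nu$ of $K$ a *long-run distribution*, and write $\nu(a)$ for the probability it gives to profile $a$.

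## III. Durable Outcomes

Let $\tau_\lambda(a)$ be the supremum, over rest states with profile $a$, of the expected number of steps that $K$ takes to reach another profile.

**Definition 1** A profile $a$ is *durable* if $\limsup_{\lambda\to0}\lambda\log\tau_\lambda(a)>0$.

Following SY, who build on Kats and Thisse (1992), call a strict Nash equilibrium *unilaterally competitive* if no unilateral deviation lowers another player's payoff.

**Proposition 2** *In any finite game, a unilaterally competitive equilibrium of $u$ is durable. If $\eta>0$, every durable profile is a strict Nash equilibrium of $u$.*

The first part holds because a trembler searches alone and soon returns. For the second, suppose a player has a profitable deviation. Her repeated overshooting lowers the others' levels until they tolerate that deviation, unless the profile has been abandoned before then. Risk is essential: the proof of Proposition 5 shows that cooperation is durable in a deterministic Prisoner's Dilemma.

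For two players, let $\underline u_j=\max_{a_j}\min_{a_i}u_j(a_i,a_j)$ be the security level of $j$.

**Proposition 3** *Let $n=2$ and $\eta>0$, and let every profile have a common worst state. Then $a$ is durable if and only if the following hold.*

1. *It is a strict Nash equilibrium of $u$.*
2. *Each $a_j$ is the unique maximin action of $j$ in $u$.*
3. *Whenever $u_j(a)>\underline u_j$, the other player $i$ has $u_i(b)<u_i(a)$ for every $b\ne a$ with $u_j(b)\ge\underline u_j$.*

Under these assumptions there is at most one durable profile. The efficient equilibrium of the Stag Hunt fails condition 2, and Chicken has no durable profile.

## IV. Social Dilemmas

Durability alone does not determine the long run, because play might circulate among profiles that are not durable without ever reaching one that is. We now rule this out in two classes of games.

### 1. Selection of the Maximin Equilibrium

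**Definition 2** The game $u$ is a *dilemma with base $a^*$* if $a^*$ is a strict Nash equilibrium and one of the following holds.

- **(A) Vetoes.** Each $a_i^*$ guarantees player $i$ at least $u_i(a^*)$. Moreover, there is a strongly connected directed graph on the players such that $u_j(b)\le u_j(a^*)$ whenever $i\to j$ and $b_i=a_i^*$.
- **(B) Positive spillovers.** Each $A_i$ is linearly ordered with least element $a_i^*$, and each $u_i$ is strictly increasing in every other player's action.

In both cases $a^*$ is the maximin profile and is unilaterally competitive.

Class (A) contains every two-player game with a unilaterally competitive equilibrium, as well as the minimum effort game. Class (B) contains the n-person Prisoner's Dilemma. It also contains public goods games with any number of contribution levels, provided each contribution benefits all the others and contributing nothing is a strict equilibrium. Neither class requires symmetry or generic payoffs.

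**Proposition 4** *Fix a dilemma $u$ with base $a^*$, the distribution of Nature's state, and the behavioural parameters other than $\lambda$. There are $\alpha,M,\lambda_0>0$ with the following property. Let $\lambda<\lambda_0$, and let $\pi$ have worst-case game $u$, a common worst state at $a^*$, and risk*

$$\eta\ge M\lambda\log(1/\lambda).$$

*Then every long-run distribution satisfies $\nu(a^*)\ge1-e^{-\alpha/\lambda}$. In particular, for any fixed such game with $\eta>0$, we have $\nu(a^*)\to1$ as $\lambda\to0$.*

The proof compares the difficulty of leaving $a^*$ with that of reaching it, in the spirit of Ellison (2000). Leaving is exponentially difficult in $1/\lambda$. To reach $a^*$, we wear the players down one at a time. Each overshoot lowers a chosen player's level by an amount of order $\eta$, so order $1/\eta$ overshoots suffice.

With three or more players there is a further obstacle. Some of them may keep cooperating without the restless player, and so shield the one being worn down. We show that play can be led to a state in which one player is indispensable to all cooperation. For class (B) we use the order structure that underlies Masuzawa's (2003) results on the α-core.

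The result also covers random matching. Take a symmetric two-player game whose worst-case game has a unilaterally competitive equilibrium with a common worst state. Suppose all members of an even population are paired uniformly at random in each period, with independent states across pairs. Regard the matching as part of Nature's state. A player's worst-case payoff is then her worst against any member. Condition (A) holds with the complete graph, and the risk is no smaller than in the stage game. So, for any fixed population size and $\eta>0$, everyone plays the equilibrium action in the long run.

Propositions 5 and 6 of SY leave the long run divided between the competitive equilibrium and the payoff dominant profiles. Under the risk considered here, the payoff dominant profiles disappear. Unlike in Cho and Matsui (2005), the size of the temptation plays no role.

### 2. How Much Risk Is Needed

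Consider the worst-case game in Table 1, with $R>P>S$ and $T\ge P$. It is a Prisoner's Dilemma if $T>R$ and a Stag Hunt if $T<R$. In either case it is a dilemma with base $(\mathsf D,\mathsf D)$.

| | $\mathsf C$ | $\mathsf D$ |
|---|---|---|
| $\mathsf C$ | $R,R$ | $S,T$ |
| $\mathsf D$ | $T,S$ | $P,P$ |

Table 1: Worst-case payoffs

**Proposition 5** *Fix $R>P>0$ and $T\ge P$. There are $S_0<P$ and $\alpha>0$ such that the following holds for $S\in(S_0,P)$ and small $\lambda$. If no payoff exceeds its worst-case value by more than $\lambda$, every long-run distribution satisfies $\nu(\mathsf C,\mathsf C)\ge1-e^{-\alpha/\lambda}$.*

In these games the long-run probability of cooperation moves from nearly one to nearly zero as independent payoff shocks grow from size $\lambda$ to size $M\lambda\log(1/\lambda)$. The case of zero risk also shows that, even in the deterministic model, the two symmetric outcomes need not both keep positive weight as $\lambda\to0$.

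Bereby-Meyer and Roth (2006) find that random payoffs substantially impair the learning of cooperation in repeated Prisoner's Dilemmas, even though actions are observed. They attribute this to slower learning. Our mechanism is different, and a limit theorem does not predict behaviour over the length of an experiment, but the direction of the effect is the same.

## V. Conclusion

In the model of SY, the maximin behaviour of a single agent carries over to dilemmas once their payoffs are random. Risk lets a player demand more than cooperation can guarantee, and her search lowers her partners' satisficing levels as well as her own.

We have not determined the long-run distribution outside the two classes of Definition 2, and a logarithmic gap remains between Propositions 4 and 5. Like SY, we let trembles vanish first. Other orders of limits may behave differently.

## Appendix

A *run* is the path of the unperturbed process after a tremble. A player's *loss* is the fall in her level. Within a run it equals $\lambda$ times her accumulated shortfall, and it is at most $\lambda$ per period. Let $\gamma\le1$ be the smallest positive difference between two worst-case payoffs of one player, or 1 if there is none. With $c_0=\min\{c,1-h\}$ and $c_1=c/h$,

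$$e^{-c_1d}\le1-\sigma(d)\le e^{-c_0d}\qquad(0\le d\le1).\tag{1}$$

Outside the first proof, $\lambda$ is small, and the positive constants $p,L,C$ do not depend on it. Their values may change from one use to the next.

**Proof of Proposition 1** Total shortfall is at most $n/\lambda$, so the expected number of switches is at most $cn/\lambda$. The profile is therefore eventually constant, say at $a$. Levels decrease to a limit and shortfalls tend to zero. Arbitrarily long strings of any state recur, so $\liminf v_i=u_i(a)$. Hence the limit is a rest state.

Let $P_0$ be the unperturbed kernel. Let $\Pi$ be the kernel that draws the limiting rest state and then draws valuations from $\Gamma_a$. We claim that $P_0^tf\to\Pi f$ uniformly for continuous $f$.

Put $D=\sum_i(s_i-\min\{v_i,u_i(a)\})^+$ and fix $\xi>0$. If $D<\xi$, total loss stays below $\xi$ until someone switches. So with probability at least $1-c\xi/\lambda$ nobody ever switches.

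If $D\ge\xi$, the term of some player $i$ is at least $\xi/n$. Suppose actions stay fixed and Nature draws the worst state of $i$ for a suitable bounded number of periods. This has probability bounded below, and it costs $i$ at least $\lambda\xi/3n$. Total loss is at most $n$, so the expected time to reach $D<\xi$ is bounded uniformly in the initial state.

Thus there is a date $t_0$, independent of the initial state, with the following property. Outside an event of probability $2c\xi/\lambda$, the profile is constant from $t_0$ on and levels are within $\xi$ of their limits. Valuations at date $t$ are then within $(1-\rho)^{t-t_0}$ of a vector whose conditional law, given the state at $t_0$, is $\Gamma_a$. Letting $\xi\to0$ proves the claim. Since $P_0$ preserves continuity, so does $\Pi$.

Write the kernel with trembles as $(1-\varphi)P_0+\varphi Q_\varepsilon$, where $\varphi$ is the probability that someone trembles. It preserves continuity on a compact space, so it has invariant distributions. Each satisfies

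$$\mu_\varepsilon=\mu_\varepsilon Q_\varepsilon\sum_{t\ge0}\varphi(1-\varphi)^tP_0^t.$$

As $\varepsilon\to0$, $Q_\varepsilon$ converges uniformly in total variation to the single-tremble kernel $Q$, which also preserves continuity. Hence $\mu=\mu Q\Pi$. So $\mu$ is a mixture of rest states with valuations drawn from $\Gamma_a$, and its marginal is invariant for $K$. ∎

**Lemma 1**

*(a) Modify the process by forbidding certain players to switch in certain periods, by a rule depending on the history. Suppose that on some event the shortfalls of players while so forbidden total at most $B$. Then the event's true probability is at least $e^{-c_1B}$ times its modified probability.*

*(b) Suppose a player's level is at most $w+\delta$, with $\delta\ge0$, and she receives no level shock. Her shortfalls in periods with valuation at least $w$ total at most $\delta/\lambda$. If all her further payoffs in a run are at least $w$, her further shortfalls in that run total at most $\delta/\lambda+1+1/\rho$.*

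*(c) At any date of a run, fix an action of $i$ other than her current one. With probability at least $(1-e^{-c_0})/|A_i|$, she accumulates a shortfall of at most 2 until her next switch, and that switch, if there is one, is to the fixed action.*

*(d) Let the current profile $b$ satisfy $u_i(b)\le s_i-\xi$, with $\xi>0$. With probability at least $p(\xi)$, within $L(\xi)$ periods, player $i$ reaches a valuation at most $u_i(b)+\xi/4$ and a shortfall at least $\xi/2$, and moves to any prescribed action, while nobody else moves. If $b$ has a common worst state, several such players can be moved simultaneously. We call this steering.*

*(e) At a rest state with $s_i\le z\le u_i(a)$, at most one level shock puts $s_i$ in $[z-\xi,z]$ with probability at least $p(\xi)$.*

*(f) Let $\eta>0$. From a rest state at $a$, with probability at least $(\eta/2)^C$, at most $C\log(2/\eta)$ level shocks to $i$ raise $s_i$ to at least $u_i(a)+\eta/4$. All but the last leave the process at rest at $a$.*

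*The constants do not depend on $\pi$.*

**Proof** (a) The likelihood ratio is the product of the factors $1-\sigma(d)$ over the forbidden switches. Apply (1). The proof of convergence to a rest state also applies to the modified process.

(b) In periods with valuation at least $w$, the level moves through disjoint subintervals of $[w,w+\delta]$. For the second statement, shortfalls total at most $\delta/\lambda+1$ until the level is at most $w$. Afterwards they are bounded by $(w-v_i)^+$, which contracts by the factor $1-\rho$ or is reset to zero.

(c) By (1), she passes through shortfalls totalling at least 1 without switching with probability at most $e^{-c_0}$. The destination of a switch is uniform.

(d) Every player keeps her action with probability at least $h$. Let all do so while Nature draws the worst state for $L$ periods, where $(1-\rho)^L\le\xi/4$. Levels fall by at most $\lambda L\le\xi/4$. The prescribed move then has probability bounded below.

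(e) If $s_i<z-\xi$, then since $v_i\ge z$, the suitable values of $\beta$ form an interval of length at least $\xi$.

(f) Put $x=u_i(a)-s_i$ and $y=v_i-u_i(a)$. Under $\Gamma_a$, the event $y\ge\eta/2$ has probability bounded below. Require it at every shock. If $x>y$, require $\beta\in(1/4,1/2)$. The level stays below $u_i(a)$, and $x$ shrinks by a factor of at most $3/4$. Once $x\le y$, require $\beta>3/4$. The level then exceeds $u_i(a)$ by at least $(3y-x)/4\ge\eta/4$. ∎

A *deficit at $a$* is a function $x(s)=\min_{i\in I}(z_i-s_i)^+$, where $I$ is a nonempty set of players and $z_i\le u_i(a)$. Given $r$ deficits and $g>0$, call levels *safe* if all the deficits are below $g$. Let $G$ be the set of rest states at $a$ with all deficits at most $g/2$. The next lemma is an exponential drift argument of the kind in Hajek (1982).

**Lemma 2** *Suppose every run following one tremble at a safe rest state at $a$ has two properties.*

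*(i) If its limiting levels are safe, its limiting profile is $a$.*

*(ii) For each deficit and each date with safe levels, there is conditional probability at least $p$ that the deficit grows by at most a further $\lambda L$ up to the first unsafe date, or the end of the run if there is none.*

*Then there is $\alpha>0$, depending only on $g,p,L,n$ and the distribution of trembles, such that from $G$ the chain stays at $a$ for $\lfloor e^{\alpha/\lambda}\rfloor$ steps with probability at least $1-2re^{-\alpha/\lambda}$.*

*Suppose also that from every rest state the chain reaches $G$ within $e^{\alpha/4\lambda}$ steps with probability at least $e^{-\alpha/4\lambda}$. Then $\nu(a)\ge1-3re^{-\alpha/\lambda}$.*

**Proof** Stop the process when levels first become unsafe. Fix a deficit $x$. A tremble at a rest state lowers no level. With probability at least some $q>0$, it is a level shock with $\beta\ge1/2$ to a player attaining the minimum in $x$. It then at least halves $x$.

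Let $\lambda X$ be the subsequent growth of $x$ in the run. Repeated use of (ii) gives $\Pr(X>m(L+1))\le(1-p)^m$, conditionally on the tremble. Choose $\theta>0$ so small that this implies $Ee^{\theta X}\le(1-q/2)^{-1}$. Put $V=e^{\theta x/\lambda}$. Since $\sqrt V\le(V+1)/2$, its next value $V'$ satisfies

$$EV'\le\frac{(1-q)V+q\sqrt V}{1-q/2}\le V+1.$$

Let $\alpha=\theta g/2$. Starting in $G$, we have $EV\le2e^{\alpha/\lambda}$ after $\lfloor e^{\alpha/\lambda}\rfloor$ steps. If $x\ge g$, then $V\ge e^{2\alpha/\lambda}$. Markov's inequality, summed over the deficits, and (i) give the first assertion.

Under the additional hypothesis, the chain misses $G$ for $\lfloor e^{\alpha/\lambda}\rfloor$ steps with probability at most $\exp(-\tfrac12e^{\alpha/2\lambda})\le e^{-\alpha/\lambda}$. So from any start it is at $a$ after that many steps with probability at least $1-3re^{-\alpha/\lambda}$. Invariance of $\nu$ completes the proof. ∎

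**Lemma 3** *Fix a game with $\eta>0$, a profile $a$, a player $i$ and $\delta>0$. For $j\ne i$ put $w_j=\min_{b_i}u_j(b_i,a_{-i})$. From any rest state at $a$, with probability at least $pe^{-3c_1n\delta/\lambda}$ and within $L$ steps, the chain either leaves $a$ or reaches a rest state at $a$ with $s_j\le w_j+\delta$ for all $j\ne i$.*

**Proof** Let $Z$ be the compact set of level vectors $z$ with $z_i\ge u_i(a)+\eta/4$ and $z_j\ge w_j+\delta$ for some $j\neq i$. Fix $z\in Z$ and such a $j$. The *$z$-process* is the unperturbed process with levels held at $z$. Call a profile $b$ *open* if, from $b$ and some valuation vector in the support of $\Gamma_b$, the $z$-process visits $a$ with positive probability. In particular, $a$ is open.

For each open $b$, fix such a valuation vector and a finite path to $a$. The path is possible because finitely many strict inequalities hold between valuations and levels. It therefore remains possible, with probability bounded below, for nearby valuations and levels. From any valuations we can approach the fixed vector by keeping $b$ and drawing suitable states. Once at $a$, we can steer $i$ to an action attaining $w_j$, and then give $j$ a shortfall of at least $\delta/4$.

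So there is $g_z\in(0,\delta)$ such that, while levels are within $g_z$ of $z$, this shortfall occurs within a bounded time from any open profile with probability bounded below. Levels starting within $g_z/2$ of $z$ stay within $g_z$ for $\lfloor g_z/2\lambda\rfloor$ periods. Divide this time into blocks of bounded length and compare with a binomial variable. With probability at least $1/2$, either $j$ loses at least a constant $\kappa_z>0$, or a profile $b$ that is not open is visited during this time.

In the second case, keep $b$ for a bounded time, until valuations are within $\delta$ of a point $v^0$ in the support of $\Gamma_b$. Then forbid each player $l$ to switch while $s_l>z_l-\delta$. The shortfalls involved total at most $3n\delta/\lambda$. Every remaining switch has $v_l<z_l-\delta$. Valuations started from $v^0$, with the same actions and states, stay within $\delta$ of the actual ones. So every finite path is also possible for the $z$-process from $(b,v^0)$. The run therefore never returns to $a$. By Lemma 1(a), the true probability of this outcome is at least $pe^{-3c_1n\delta/\lambda}$.

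Cover $Z$ by finitely many open balls with centres $z$ and radii $g_z/2$, and let $\kappa$ be the least corresponding $\kappa_z$. Until the conclusion holds, apply Lemma 1(f) to $i$, which puts the levels in $Z$. With probability bounded below, each attempt produces the second case or lowers $\sum_{j\ne i}s_j$ by $\kappa$. The latter can happen at most $n/\kappa$ times, and the exponential factor is incurred at most once. ∎

**Proof of Proposition 2** Let $a$ be unilaterally competitive. Apply Lemma 2 with the deficits $(u_i(a)-s_i)^+$ and $g=\gamma/2$. After a tremble by $i$, no other player ever has a shortfall. Property (i) follows because the equilibrium is strict.

For (ii), wait until $s_i\le u_i(a)$. Until then her deficit grows by at most $\lambda$. Whenever she plays $a_i$, her valuation is at least $u_i(a)$, so from then on reaching $a_i$ ends her shortfalls. Lemma 1(c) gives (ii) with $L=3$. Thus $a$ is durable. The resulting $\alpha$ depends on $\pi$ only through $u$.

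Now let $\eta>0$, and suppose $u_i(b_i,a_{-i})\ge u_i(a)$ for some $b_i\ne a_i$. Apply Lemma 3. If the chain is still at $a$, let $i$ tremble to $b_i$ and forbid all switches. Player $i$ has no shortfall, and the valuation of each $j\ne i$ stays at least $w_j$. By Lemma 1(a) and (b), the chain leaves $a$ within $L+1$ steps with probability at least $pe^{-4c_1n\delta/\lambda}$. This holds from every rest state at $a$, so $\limsup\lambda\log\tau_\lambda(a)\le4c_1n\delta$. Since $\delta$ is arbitrary, $a$ is not durable. ∎

**Proof of Proposition 3** *Necessity.* Condition 1 follows from Proposition 2. For the others we again extend the path of Lemma 3 to one that leaves $a$. The extension will have probability at least $p(\delta)e^{-c_1\delta/\lambda}$, which rules out durability as before.

Suppose some $b_j\ne a_j$ guarantees $j$ at least $w_j$. Let her tremble to it and forbid her to switch. Lemma 1(a) and (b) give the required bound. Hence condition 2 holds and $w_j=\underline u_j$.

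Suppose condition 3 fails at $b$, and take $\delta<\gamma/2$. Use Lemma 1(e) to put $s_j$ in $[w_j+\delta/2,w_j+\delta]$ and $s_i$ in $[u_i(a)-\delta,u_i(a)]$. Let $i$ tremble to an action attaining $w_j$. This action differs from $a_i$, so both worst-case payoffs are now at least $\delta/2$ below the levels. Steer the players to $b$ and forbid further switches. Lemma 1(a) and (b) again give the bound.

*Sufficiency.* If $u(a)=\underline u$, then $a$ is unilaterally competitive. Otherwise apply Lemma 2 with $g=\gamma/2$ and the deficits $(\underline u_j-s_j)^+$. If both players receive more than their security levels at $a$, add the deficit $x=\min_i(u_i(a)-s_i)^+$.

At a safe rest state with profile $b$, we can label the players so that $u_j(a)>\underline u_j$, $u_j(b)\ge\underline u_j$ and $u_i(b)\ge u_i(a)$. Condition 3 gives $b=a$, which is (i). For the first two deficits, (ii) follows as in Proposition 2, because $a_j$ guarantees $\underline u_j$.

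For $x$, wait until $s\le u(a)$. If levels are still safe, label the players so that $s_i>u_i(a)-g$. We also have $s_j>\underline u_j-g$. Suppose the current profile $b$ has $b_j\ne a_j$. Either $u_j(b)<\underline u_j$, or condition 3 lets us steer $i$. In the latter case condition 2 provides an action of $i$ against which $b_j$ yields less than $\underline u_j$. So in both cases we can steer $j$ to $a_j$. By condition 1 we can then steer $i$ to $a_i$. Forbidding further switches involves bounded shortfall, by Lemma 1(b). This proves (ii). ∎

**Proof of Proposition 4** Write $0$ for $a_i^*$ and for $a^*$, and put $u_i^*=u_i(a^*)$. Take $\alpha$ and $G$ from the first part of the proof of Proposition 2. It suffices to verify the last hypothesis of Lemma 2 and then reduce $\alpha$. Fix $\delta\in(0,\gamma/4)$ with $2c_1n|A|\delta\le\alpha/8$. Constants below may depend on $\delta$ and $u$, but not on $\eta$ or otherwise on $\pi$. We take $M\ge1$, so $\eta/\lambda$ is large.

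*Step 1. A modified process.* Initially all players are *active*. Whenever an active player has $s_i\le u_i^*+\delta$ at a rest state, we *retire* her: she trembles to 0 and is thereafter forbidden to switch. Her valuation stays at least $u_i^*$. All profiles below have the retired players at 0.

Suppose active players remain and none can be retired. There are at least two of them, because 0 is an equilibrium. In case (A) nobody has yet retired, since an active player with an arrow from a retired one would have $s_i\le u_i(a)\le u_i^*$.

We now begin a *campaign* against the active player $j$ with the lowest index. Her *standard* $t_j$ is the least value of $u_j$ that is at least $s_j-\delta$ at the start of the campaign. Thus $t_j>u_j^*$. During the campaign she is forbidden to switch whenever $v_j\ge t_j-\delta$.

Until everyone has retired, we prescribe no level shock to a retired player or to the target of a campaign. A target remains the target until she retires. Every switch forbidden in this step has $s_i\le w+\delta$ and $v_i\ge w-\delta$ for some value $w$ of $u_i$. By Lemma 1(b), the corresponding shortfalls over the whole construction total at most

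$$2n|A|\delta/\lambda.\tag{2}$$

A campaign *succeeds* on reaching a rest state at which either $j$ has lost at least $\kappa\eta$ or someone can be retired. The constant $\kappa\le\delta/4$ is chosen in Step 3. We show that in the modified process a campaign succeeds with probability at least $(\eta/2)^C$ within $C\log(2/\eta)$ trembles. If $j$ loses $\delta/4$, we simply let the run end and count all remaining steps as accomplished. So we may assume that she has lost less, and that nobody can be retired at the rest states we meet.

The other active players also receive standards $t_i>u_i^*$, each a value of $u_i$. To *set* such a standard at a rest state with $s_i\le t_i\le u_i(a)$ is to put $s_i$ in $[t_i-\gamma/4,t_i]$ by Lemma 1(e).

An active player *accepts* $b$ if $u_i(b)\ge t_i$, and otherwise *rejects* it. All reject 0. Player $j$ accepts the profile of every rest state we meet, by the definition of $t_j$. Provided the others have lost at most $\gamma/4$ since their standards were set, any rejecting player can be steered with $\xi=\delta/2$. Such a switch by $j$ is not forbidden, because it occurs at $v_j\le t_j-\gamma+\delta/8$.

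A *contributor* is a player whose action is not 0. A profile is *admissible* if all its contributors accept it. To *unravel* a profile is to steer rejecting contributors to 0, one at a time, until the profile is admissible. If unravelling ends at 0, the common worst state lets us steer the active players simultaneously to any profile.

*Step 2. Making one player indispensable.* With probability bounded below and boundedly many trembles, we reach a rest state $(a,s)$, with standards set, at which some active $k\ne j$ has $t_k=u_k(a)$ and

$$\text{every admissible }b\ne0\text{ is accepted by all active players and has }b_k\ne0,\ u_k(b)=t_k.\tag{3}$$

In both cases begin by setting $t_i=u_i(a)$ for all active $i\ne j$.

*Case (A).* By strong connectivity, in any nonzero profile with a non-contributor some contributor has an arrow from a non-contributor, and so rejects it. Hence in an admissible $b\ne0$ everyone contributes and accepts.

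Choose any $k\ne j$, and let $b$ maximise $u_k$ over these profiles, of which $a$ is one. Let $k$ tremble to 0, unravel to 0, and steer to $b$. All valuations are reset, and nobody switches again. At the resulting rest state set $t_k=u_k(b)$, and set the other standards again at their previous values. Then (3) holds.

*Case (B).* Let $x,y$ denote action profiles of the active players other than $j$. Let $f(x)$ be the highest action of $j$ at which she accepts the resulting profile, or 0 if there is none. Then $f$ is nondecreasing and $f(0)=0$. Put $\bar x=(x,f(x))$ and $U_i(x)=u_i(\bar x)$. Each $U_i$ is strictly increasing in the coordinates other than $x_i$.

Call $x$ admissible if $\bar x$ is, that is, if $U_i(x)\ge t_i$ whenever $x_i\ne0$. We use two facts.

- If $x$ and $y$ are admissible, so is their coordinatewise maximum $x\vee y$.
- If $b\ne0$ is admissible, then $b_j\le f(b_{-j})$, and $b_{-j}$ is admissible and nonzero.

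Say that a rest state at $a$, with standards set, is *built on* $y\neq0$ if:

- (I) contributors $i$ of $y$ have $a_i=y_i$ and $t_i=U_i(y)$, the other active $i\ne j$ have $t_i=u_i(a)$, and $a_j\ge f(y)$;
- (II) the only admissible $x\le y$ are 0 and $y$.

To reach a first such state, let a contributor other than $j$ tremble to 0, and unravel to $b$. A contributor $i\ne j$ of $b$ would have $b_i=a_i$ and $u_i(b)<u_i(a)=t_i$. So $b=0$.

Choose a minimal nonzero admissible $y$, fix a contributor $k$ of $y$, and steer to $\bar y$. Its contributors have just had their valuations reset and can only gain from the others' moves. They therefore never switch in this run. Let the run end and set the standards as in (I). The standards of contributors of $y$ do not fall, so (II) holds.

At a state built on $y$, call $x$ an *improvement* if it is admissible, $x\ge y$ and $U_k(x)>U_k(y)$. Suppose one exists, and choose a minimal one, $y'$. Let $k$ tremble to 0 and unravel to $b$. As before, a player $i\ne j$ who does not contribute in $y$ cannot contribute in $b$. Thus $b_{-j}\le y$ and $b_k=0$, so $b=0$ by (II). Steer to $\bar y'$, let the run end, and set the standards as in (I) for $y'$.

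We check (II) for $y'$. Let $0\ne x\le y'$ be admissible under the new standards, and hence under the old. If $x\le y$, then $x=y$, which $k$ now rejects. So $x\vee y\ne y$.

Under the old standards, $x\vee y$ is an improvement. If $x_k\le y_k$, this follows from strict monotonicity. If $x_k>y_k$, it follows from $U_k(x\vee y)\ge U_k(x)\ge U_k(y')$. Minimality gives $x\vee y=y'$. Hence $x_i=y_i'>y_i$ for some $i$, and $U_i(x)\ge U_i(y')$ forces $x=y'$.

Since $y$ increases, after at most $|A|$ repetitions there is no improvement. Let $x\ne0$ then be admissible, so that $U_k(x\vee y)\le t_k$. If $x_k\le y_k$, strict monotonicity gives $x\le y$, and so $x=y$. If $x_k>y_k$, then $t_k\le U_k(x)\le U_k(x\vee y)\le t_k$, which forces $x=x\vee y$. In either case $x\ge y$ and $U_k(x)=t_k$.

Apply this to $x=a_{-j}$. Since $a_k=y_k$, we obtain $a_{-j}=y$. Then $a=\bar y$ by (I), and $t_k=u_k(a)$.

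Finally, let $b\ne0$ be admissible. Then $k$ contributes and $t_k\le u_k(b)\le U_k(b_{-j})=t_k$. So $b_j=f(b_{-j})$ and $b\ge a$. Every non-contributor does at least as well at $b$ as at $a$. This proves (3).

*Step 3. Lowering the level of $j$.* By Lemma 1(f), raise $s_k$ to at least $t_k+\eta/4$. In this step "the others" are the active players other than $j$. Call a date of the ensuing run *early* if the others have together lost at most $\gamma\eta/8$ in it. At early dates $s_k\ge t_k+\eta/8$. After a further loss of order $\lambda$, we still have $s_k\ge t_k+\eta/16$, and rejecting players can still be steered.

We claim that from any early date, with probability at least $p$, player $j$ has a shortfall of at least $\delta/4$ before the others accumulate further shortfalls totalling $L$.

Unravel the current profile. If this ends at 0, Lemma 1(d) gives the claim. Otherwise, by (3), it ends at a profile $b$ that all active players accept, with $b_k\ne0$ and $u_k(b)=t_k$. Keep $b$ for a bounded time, until $v_j\ge t_j-\delta$. Player $j$ then cannot switch while $b$ is played.

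Forbid the active players other than $j$ and $k$ to switch until $k$ has done so. By Lemma 1(a) and (b), this involves bounded shortfall and reduces the probability by at most a constant factor. If $k$ never switched, her level would fall to $t_k$, which requires a shortfall exceeding 2. So by Lemma 1(c), with probability bounded below, she switches to 0 after a shortfall of at most 2. By (3), unravelling now ends at 0. The claim follows.

Divide the run into rounds. A round ends when $j$ has a shortfall of at least $\delta/4$, or when the others' shortfalls in that round exceed $L$. A round costs the others at most $\lambda(L+n)$. So the first

$$m=\Big\lfloor\frac{\gamma\eta}{8\lambda(L+n)}\Big\rfloor$$

rounds consist of early dates. Each of them ends almost surely. Otherwise the limiting profile would be accepted by all active players and give $k$ more than $t_k$, contrary to (3).

By the claim, the number of these rounds in which $j$ has the stated shortfall dominates a binomial variable with parameters $m$ and $p$. Since $m$ is large, with probability at least $1/2$ she loses at least $\lambda\delta mp/8\ge\kappa\eta$, for a suitable constant $\kappa$. Let the run end. The campaign has succeeded.

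*Step 4. Counting.* There are $n$ retirements and at most $n+n/(\kappa\eta)$ campaigns. The process is then at rest at 0, and Lemma 1(e) takes it into $G$. Put $H=C\eta^{-1}\log(2/\eta)$, with $C$ large enough. The construction uses at most $H$ trembles and has modified probability at least $e^{-H}$. By (2) and Lemma 1(a), its true probability is at least $e^{-H-\alpha/8\lambda}$.

For small $\lambda$ we have $\eta\ge2\lambda$, and hence $H\le C/(M\lambda)$. Taking $M\ge8C/\alpha$ gives $H\le\alpha/8\lambda$. The last hypothesis of Lemma 2 holds. ∎

**Proof of Proposition 5** Apply Lemma 2 at $(\mathsf C,\mathsf C)$, with deficits $(R-s_i)^+$ and $g=(R-P)/2$. Every other profile gives someone a worst-case payoff of at most $P$, so (i) holds.

For (ii), steer the cooperator at an asymmetric profile to $\mathsf D$. From $(\mathsf D,\mathsf D)$ steer both players to $\mathsf C$. No common worst state is needed, since all payoffs are within $\lambda$ of their worst values. At $(\mathsf C,\mathsf C)$ forbid further switches. Levels never exceed $R+\lambda$, so by Lemma 1(b) each player's remaining shortfall is at most $2+1/\rho$. Thus (ii) holds, and the resulting $\alpha$ does not depend on $S$.

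It remains to reach $G$. At a rest state with an asymmetric profile, let the cooperator tremble to $\mathsf D$. Her level is at most $S$, so she stays there, and the run ends with both levels at most $P$.

At a rest state with profile $(\mathsf D,\mathsf D)$, let one player tremble to $\mathsf C$ and forbid her to switch. Her shortfalls total at most $(P-S)/\lambda$, and her partner has none. The run ends at an asymmetric profile with both levels at most $P$.

From any asymmetric rest state with both levels at most $P$, a tremble by the defector to $\mathsf C$ gives a rest state at $(\mathsf C,\mathsf C)$. Lemma 1(e) then leads into $G$.

So from every rest state, $G$ is reached in boundedly many steps with probability at least $pe^{-c_1(P-S)/\lambda}$. Choose $S_0\in[0,P)$ with $c_1(P-S_0)\le\alpha/8$, apply Lemma 2, and reduce $\alpha$. ∎
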